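\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ko}{K^\circ}
\newcommand{\Lo}{L^\circ}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The fixed point iteration of concave mappings without positivity: a necessary and sufficient condition for geometric convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piotrowski and Cavalcante showed that positivity makes the fixed point iteration of a concave mapping converge geometrically, and that nonnegativity does not. We characterize geometric convergence to an interior fixed point for all concave self-mappings of all finite-dimensional proper cones. Neither smoothness nor uniqueness of the fixed point is assumed. We also prove that positivity can be replaced, in any of the coordinates, by real analyticity. If such a mapping has an interior fixed point, then every interior orbit approaches its limiting orbit geometrically, uniformly on compact sets, and the relaxed iteration converges geometrically to a fixed point. For convergent orbits, the geometric rate survives sums, compositions, minima, and maxima of these mappings. We apply the results to power control without noise and to iterations on positive definite matrices.
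\end{abstract}

\section{Introduction}

Power control and load estimation in wireless networks \cite{yates,PC}, as well as several scaling problems for matrices \cite{SU,WS}, are solved by iterating a mapping that is concave with respect to (w.r.t.) the order of a cone. Piotrowski and Cavalcante \cite[Proposition~3]{PC} proved that the iteration of a continuous concave mapping $f\colon\R^k_+\to\operatorname{int}(\R^k_+)$ converges geometrically whenever $f$ has a fixed point. They also gave a concave function with $f(0)=0$ whose iteration converges sublinearly to a positive fixed point \cite[Example~3]{PC}. Mappings that vanish at the origin are nevertheless common. They appear in every scale-invariant problem, and their fixed points are then never isolated. It is therefore natural to ask which concave mappings converge geometrically.

Most known answers concern a unique fixed point. Du \cite{du} treated concave operators on order intervals of Banach spaces under a condition similar to positivity, and Khachatryan \cite{kh} has recently treated strongly concave operators. Akian, Gaubert, and Nussbaum \cite[Theorem~6.8]{AGN} showed that a nonexpansive mapping converges geometrically if its semiderivative at the fixed point has spectral radius less than one. They proved an analogous result for a unique eigenline.

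Less is known if there are many fixed points. Akian, Gaubert, and Lemmens \cite{AGL} described the stable fixed and periodic points of convex monotone mappings, and general necessary conditions for linear convergence, in the form of error bounds, are given in \cite{LTT}. The work closest to ours is that of Lins \cite{lins}. He proved that convergent orbits converge geometrically for piecewise affine nonexpansive mappings \cite[Theorem~4.2]{lins}, and for monotone, homogeneous, analytic, multiplicatively convex mappings of $\operatorname{int}(\R^k_+)$ \cite[Theorem~4.7]{lins}. Analytic concave mappings, such as those built from harmonic means, need not belong to either class, and analyticity alone is not enough \cite[Example~4.10]{lins}.

Our contributions are the following. All fixed points are interior to the cone, which is arbitrary unless stated otherwise.
\begin{enumerate}
\item We give a necessary and sufficient condition for all orbits of a concave mapping that tend to a given fixed point to do so geometrically (Proposition~\ref{p.iff}). On $\R^k_+$, the negative part of the error decays geometrically even if the condition fails (Proposition~\ref{p.lower}).

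\item We prove geometric convergence of all convergent orbits for a class of mappings that is closed under sums, compositions, minima, and maxima (Proposition~\ref{p.comp}). It contains the positive concave mappings of \cite{PC}, the mappings of \cite[Theorem~4.7]{lins}, and all analytic concave mappings.

\item For concave mappings in which each coordinate is either positive or analytic, we show that the existence of a fixed point implies a geometric estimate for all orbits, uniformly on compact sets (Proposition~\ref{p.global}). The theorem of \cite{PC} is the case in which the cone is $\R^k_+$ and all coordinates are positive.

\item We apply these results to interference-limited power control and to matrix iterations (Sect.~\ref{s.app}).
\end{enumerate}

Sect.~\ref{s.pre} fixes the terminology, and Sect.~\ref{s.main} contains the main proofs. The standard results on nonexpansive mappings that we use are collected in Appendix~\ref{s.known}.

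\section{Preliminaries}\label{s.pre}

The letters $K$ and $L$ denote proper cones (closed, convex, pointed, and with nonempty interior) in finite-dimensional real spaces, with $K\subset\R^k$. We write $\Ko$ for the interior and $K^*$ for the cone of linear functionals that are nonnegative on $K$. The relations $x\le y$ and $x\ll y$ mean $y-x\in K$ and $y-x\in\Ko$, and $[x,y]=\{w:x\le w\le y\}$. The $i$th coordinate of $x$ is $x[i]$.

For $x,z\in\Ko$ and $h\in\R^k$, let
\begin{align*}
\|h\|_z&=\min\{a\ge0:-az\le h\le az\}=\max_{\ell}|\ell(h)|/\ell(z),\\
M(x,z)&=\min\{a>0:x\le az\}=\max_{\ell}\ell(x)/\ell(z),
\end{align*}
where $\ell$ ranges over $K^*\setminus\{0\}$. Thompson's metric is $d_T(x,z)=\ln\max\{M(x,z),M(z,x)\}$. Its closed balls are compact, and on compact subsets of $\Ko$ it is Lipschitz equivalent to any norm \cite[Ch.~2]{LN}.

The \emph{orbit} of $x$ under $f$ is the sequence $(f^n(x))_{n\ge0}$. It converges \emph{geometrically} to $u$ if $\|f^n(x)-u\|\le\gamma c^n$ for some $\gamma>0$, some $c<1$, and all $n$. A point is \emph{recurrent} if it is a cluster point of its own orbit. Fixed and periodic points are recurrent.

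\begin{definition}
A mapping $f\colon\Ko\to\Lo$ is a nonnegative concave (NC) mapping if
\[
f(tx+(1-t)y)\ge tf(x)+(1-t)f(y)
\]
for all $x,y\in\Ko$ and $t\in(0,1)$. It is a monotone subhomogeneous (MS) mapping if
\begin{equation}\label{e.ms}
x\le\lambda y,\ \lambda\ge1\implies f(x)\le\lambda f(y)
\end{equation}
and all one-sided directional derivatives $f'(z;h)$ exist.
\end{definition}

Any concave $f\colon K\to K$ with a fixed point $u\in\Ko$ restricts to an NC mapping, because each point of $\Ko$ has the form $tu+(1-t)y$ with $y\in K$ and $t>0$.

\begin{fact}\label{f.conc}
NC mappings are MS mappings, and compositions of NC mappings are NC. If $\varphi\colon\Ko\to(0,\infty)$ is concave, then $\varphi'(z;h)$ is the minimum of $p(h)$ over the supergradients $p$ of $\varphi$ at $z$, and these satisfy
\[
p\in K^*,\qquad p(z)\le\varphi(z)-\inf\varphi.
\]
\end{fact}

The formula for $\varphi'$ is \cite[Theorem~23.4]{rock}. The two properties of $p$ follow from $\inf\varphi\le\varphi(z)+p(x-z)$ for $x\in\Ko$. Applied to $\varphi=\ell\circ f$ with $\ell\in L^*$, they give \eqref{e.ms}.

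By \eqref{e.ms}, an MS mapping is nonexpansive w.r.t. $d_T$, and
\begin{equation}\label{e.schwarz}
\|f(x)-f(z)\|_{f(z)}\le\|x-z\|_z .
\end{equation}
In particular, $\|f'(z;h)\|_{f(z)}\le\|h\|_z$. Since $f$ is locally Lipschitz, the quotients $(f(z+th)-f(z))/t$ converge uniformly for bounded $h$, and the chain rule holds \cite[Lemmas~3.2 and 3.4]{AGN}.

Now let $u\in\Ko$ be a fixed point of an MS mapping $f\colon\Ko\to\Ko$. Whenever $u$ is given, we use the notation
\begin{gather*}
\|\cdot\|=\|\cdot\|_u,\qquad D=f'(u;\cdot),\\
B=\{x\in\Ko:f^n(x)\to u\},\quad S=\{h:D^n(h)\to0\}.
\end{gather*}
The mapping $D\colon\R^k\to\R^k$ is monotone, positively homogeneous, and, by \eqref{e.schwarz}, nonexpansive. Nonexpansiveness shows that $B$ is closed in $\Ko$ and that $S$ is a closed $D$-invariant cone. The numbers
\[
\sigma_n=\max\{\|D^n(h)\|:h\in S,\ \|h\|\le1\}
\]
are submultiplicative, and they tend to zero by Dini's theorem. Hence
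\[
\sigma=\lim_n\sigma_n^{1/n}=\inf_n\sigma_n^{1/n}<1 .
\]

\begin{definition}
The fixed point $u$ is \emph{geometric} if, for every $c\in(\sigma,1)$ and every compact $U\subset\Ko$, there is $\gamma>0$ such that
\begin{equation}\label{e.geo}
\forall x\in B\cap U\ \ \forall n\quad\|f^n(x)-u\|\le\gamma c^n\|x-u\|.
\end{equation}
\end{definition}

\section{Convergence of the fixed point iteration of NC mappings}\label{s.main}

In Sect.~\ref{s.iff} we determine which fixed points of an NC mapping are geometric. In Sect.~\ref{s.rigid} we give conditions that can be read off a formula for the mapping, without knowledge of its fixed points. In Sect.~\ref{s.global} we obtain an estimate that also covers orbits that do not converge, and that is uniform over orbits with different limits.

\subsection{A necessary and sufficient condition}\label{s.iff}

Let $u$ be a fixed point of an MS mapping $f$. The tangent cone $H$ of $B$ at $u$ is the set of limits $h=\lim_j(x_j-u)/t_j$ with $x_j\in B$ and $t_j\downarrow0$. It is closed, and $D(H)\subset H$ because $f(B)\subset B$. For such $h$ and $t_j$ we have $d_T(u+t_jh,x_j)=o(t_j)$, so nonexpansiveness gives
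\begin{equation}\label{e.shadow}
\limsup_{n\to\infty}\|f^n(u+t_jh)-u\|=o(t_j)\quad(j\to\infty).
\end{equation}

The first lemma combines the linearization used in \cite{AGN} with the compactness argument on $B$ used in \cite[Theorem~4.2]{lins}.

\begin{lemma}\label{l.tangent}
If $H$ contains no nonzero recurrent point of $D$, then $u$ is geometric.
\end{lemma}
\begin{proof}
The cluster points of a $D$-orbit in $H$ lie in $H$ and are recurrent (Fact~\ref{f.rec}), so $H\subset S$. Fix $c\in(\sigma,1)$ and $N$ with $\sigma_N<c^N$. There is $\eta>0$ such that
\[
x\in B,\ \|x-u\|\le\eta\implies\|f^N(x)-u\|\le c^N\|x-u\|.
\]
Indeed, otherwise a limit of vectors $(x_j-u)/\|x_j-u\|$ would be a unit vector $h\in H$ with $\|D^N(h)\|\ge c^N$. By \eqref{e.schwarz}, $\|f^n(x)-u\|$ is nonincreasing in $n$. By Dini's theorem, there is $n_0$ for which it is at most $\eta$ on the whole compact set $B\cap U$. Thus \eqref{e.geo} holds with $\gamma=c^{-n_0-N}$.
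\end{proof}

We can now state the criterion. It asks that every nonnegative direction that is neutral for the linearization be matched by a recurrent point of the mapping itself. If $K=\R^k_+$, the word ``recurrent'' can be read as ``periodic'' (Fact~\ref{f.per}).

\begin{proposition}\label{p.iff}
Let $f\colon\Ko\to\Ko$ be an NC mapping with a fixed point $u$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Every orbit that converges to $u$ converges geometrically.
\item[(ii)] The fixed point $u$ is geometric.
\item[(iii)] For every recurrent point $h\in K\setminus\{0\}$ of $D$, the interval $[u,u+h]$ contains a recurrent point of $f$ other than $u$.
\end{itemize}
If they fail, then there is $x\ge u$ such that $f^n(x)\to u$ and $\|f^n(x)-u\|^{1/n}\to1$.
\end{proposition}
\begin{proof}
Clearly (ii) implies (i). Put $g(y)=f(u+y)-u$ for $y\in\Ko-u$. Each iterate $g^n$ is concave and monotone, vanishes at $0$, and has directional derivative $D^n$ there. Therefore $g(K)\subset K$ and
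\begin{equation}\label{e.sand}
t\,g^n(y)\le g^n(ty)\le t\,D^n(y),\qquad 0<t\le1.
\end{equation}

\emph{1) A recurrent point $h\in H$ of $D$ satisfies $h\in K$ and $u+h\in B$}: Let $h_j=(x_j-u)/t_j\to h$ with $x_j\in B$ and $t_j\downarrow0$. Nonexpansiveness of $D$ and \eqref{e.sand} give
\[
D^n(h)+\|h-h_j\|u\ge D^n(h_j)\ge(f^n(x_j)-u)/t_j .
\]
Let $n\to\infty$ along a sequence with $D^n(h)\to h$, and then let $j\to\infty$. We obtain $h\ge0$. Hence $0\le g^n(h)\le g^n(t_jh)/t_j$ for large $j$, and \eqref{e.shadow} yields $g^n(h)\to0$.

\emph{2) (iii) implies (ii)}: If $h$ is as in Part 1, then $[u,u+h]\subset B$ by monotonicity. The only recurrent point of $f$ in $B$ is $u$, so (iii) forces $h=0$. Lemma~\ref{l.tangent} gives (ii).

It remains to construct a slow orbit when (iii) fails for some $h$, which we assume from now on.

\emph{3) An invariant set of directions}: Since $0\le g^n(h)\le D^n(h)$ and $h$ is recurrent, the orbit of $u+h$ has a cluster point in $[u,u+h]$. This point is recurrent, so it equals $u$. Thus $u+h\in B$, hence $[u,u+h]\subset B$ and $h\in H$. Let $\Omega\subset H$ be the closure of the $D$-orbit of $h$. By Fact~\ref{f.rec}, $\Omega$ is a compact set of recurrent points of norm $\|h\|$, $D$ is a homeomorphism of $\Omega$, and all $D$-orbits in $\Omega$ are dense in $\Omega$. Part 1 gives $\Omega\subset K$ and $u+\Omega\subset B$.

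\emph{4) Choice of the starting point}: For $w\in K$, consider the subspace
\[
V(w)=\{y:w\pm ay\in K\text{ for some }a>0\}.
\]
For integers $d\ge0$ and $m\ge1$, let $E_{d,m}$ be the set of $w\in\Omega$ for which there is a $d$-dimensional subspace $W$ such that $w+y\in K$ for all $y\in W$ with $\|y\|\le1/m$. This set is closed, by compactness of the Grassmannian. Moreover,
\[
E_d=\textstyle\bigcup_mE_{d,m}=\{w\in\Omega:\dim V(w)\ge d\}.
\]
We have $E_0=\Omega$ and $E_{k+1}=\emptyset$. By Baire's theorem, there is a largest $d$ for which $E_d$ is not meager in $\Omega$. Some $E_{d,m}$ then contains a nonempty relatively open set $O$. As $E_{d+1}$ is meager and $D$ is a homeomorphism of $\Omega$, we can choose $w\in O$ whose $D$-orbit avoids $E_{d+1}$.

By compactness and density of the orbits, there is $N$ such that each point of $\Omega$ is mapped into $O$ by one of $D,\dots,D^N$. Hence there are integers $0=n_0<n_1<\cdots$, with gaps at most $N$, such that $w_i=D^{n_i}(w)\in E_{d,m}\setminus E_{d+1}$. The subspace $W$ associated with $w_i$ must be all of $V(w_i)$, and $V(w_i)$ contains $[0,w_i]$. Consequently,
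\begin{equation}\label{e.thick}
0\le y\le w_i\implies y\le m\|y\|\,w_i .
\end{equation}

\emph{5) The orbit of $u+w$ is slow}: Fix $\delta\in(0,1)$. Choose $t_0\in(0,1]$ such that $\|D^j(v)-g^j(tv)/t\|\le\delta/m$ for all $v\in\Omega$, $j\le N$, and $0<t\le t_0$. For $j=n_{i+1}-n_i$, the vector $w_{i+1}-g^j(tw_i)/t$ lies in $[0,w_{i+1}]$ by \eqref{e.sand}. So \eqref{e.thick} gives
\[
g^{n_{i+1}-n_i}(tw_i)\ge(1-\delta)\,t\,w_{i+1},\qquad 0<t\le t_0 .
\]
By induction, $g^{n_i}(w)\ge g^{n_i}(t_0w)\ge(1-\delta)^it_0w_i$. Since $n_i\ge i$,
\[
\|g^i(w)\|\ge\|g^{n_i}(w)\|\ge(1-\delta)^it_0\|h\| .
\]
The point $w$ does not depend on $\delta$. Therefore $x=u+w\in B$ satisfies $\|f^i(x)-u\|^{1/i}\to1$, and (i) fails.
\end{proof}

Condition (iii) is void at an isolated fixed point. In this case the upper bound $\sigma$ on the convergence factor is that of \cite[Theorem~6.8]{AGN}, and concavity shows that it is attained.

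\begin{corollary}\label{c.isolated}
Let $u$ be an isolated fixed point of an NC mapping $f$. Then $u$ is geometric, $B=\Ko$, and $\|f^n(x)-u\|^{1/n}\to\sigma$ for all $x\in\Ko$ with $x\ll u$.
\end{corollary}
\begin{proof}
For $\tau\in(0,1)$, the orbit of $(1-\tau)u$ increases to a fixed point in $[(1-\tau)u,u]$, which is $u$ if $\tau$ is small. By \eqref{e.sand},
\begin{equation}\label{e.below}
f^n((1-\tau)u)-u\le\tau D^n(-u)\le0,
\end{equation}
so $D^n(-u)\to0$. For $\|h\|\le1$, monotonicity and concavity give
\begin{equation}\label{e.extreme}
D^n(-u)\le D^n(h)\le D^n(u)\le-D^n(-u).
\end{equation}
Thus $S=\R^k$, $\sigma_n=\|D^n(-u)\|$, and (iii) holds. If $\sigma_N<1$, then $f^N$ contracts the distance to $u$ near $u$. Hence $B$ contains a neighborhood of $u$ and is open. Being also closed, it equals $\Ko$. Finally, if $x\le(1-\tau)u$, then \eqref{e.below} gives $\|f^n(x)-u\|\ge\tau\sigma_n\ge\tau\sigma^n$.
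\end{proof}

\begin{remark}\label{r.pc}
Suppose that $f\ge\mu u$ on $\Ko$ for some $\mu>0$, as is the case in \cite{PC}. Letting $\tau\to1$ in \eqref{e.below} gives $D(-u)\ge-(1-\mu)u$. By \eqref{e.extreme}, $\|D(h)\|\le(1-\mu)\|h\|$ for all $h$, so $u$ is isolated and $\sigma\le1-\mu$. The factor obtained in \cite{PC} has the form $\ln((1-\mu)\lambda_0+\mu)/\ln\lambda_0$, with such a $\mu<1$ and with $\lambda_0>1$, and it exceeds $1-\mu$.
\end{remark}

\begin{remark}
If $f$ is differentiable at $u$, then $S$ is the spectral subspace of $D$ for the eigenvalues in the open unit disc. Whether or not $u$ is isolated, $\sigma$ is then the largest modulus of these eigenvalues, or zero if there are none.
\end{remark}

In \cite[Example~3]{PC}, condition (iii) fails with $u=2$ and $h=1$. The next example shows that it is not enough to test (iii) on the fixed points of $D$, and that $C^\infty$ smoothness does not imply (iii).

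\begin{example}\label{x.smooth}
Let $\psi\colon\R\to\R_+$ be convex and $C^\infty$, with $\psi'<1$ and with zero set $(-\infty,0]$. On $\operatorname{int}(\R^2_+)$, define the NC mapping
\[
f(a,b)=\big(b-\psi(b-a),\ a-\psi(a-b)\big).
\]
At $u=(1,1)$, the derivative $D$ swaps the coordinates. Its fixed points are the multiples of $u$, and all positive multiples of $u$ are fixed by $f$. However, $h=(1,0)$ has period two under $D$, and $f(1+t,1)=(1,1+t-\psi(t))$ for $t\ge0$. By symmetry, $[u,u+h]\subset B$, so (iii) fails.
\end{example}

On $\R^k_+$, one half of the conclusion of \cite{PC} holds with no condition at all.

\begin{proposition}\label{p.lower}
Let $K=\R^k_+$, and let $u$ be a fixed point of an NC mapping $f$. There is $c<1$ such that every $x\in B$ satisfies $f^n(x)\ge(1-\gamma c^n)u$ for some $\gamma>0$ and all $n$.
\end{proposition}
\begin{proof}
Let $\Pi$ be the limit of iterates of $D$ given by Fact~\ref{f.rec}. It is concave, monotone, positively homogeneous, and nonexpansive. For $x\in B$, let $J=J(x)=\{i:x[i]<u[i]\}$, and let $u_J$ agree with $u$ on $J$ and vanish elsewhere.

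We claim that $\|\Pi(-u_J)\|<1$. Otherwise $\Pi(-u_J)[i]=-u[i]$ for some $i$. The function $t\mapsto\Pi(-u+t(u-u_J))[i]$ is concave and nondecreasing. It is at least $-u[i]$ at $t=0$ and equals $-u[i]$ at $t=1$, so it is constant on $[0,\infty)$. We have $x-u\le a(-u+t(u-u_J))$ for small $a>0$ and large $t$, hence $\Pi(x-u)[i]<0$. This contradicts $D^n(x-u)\ge f^n(x)-u\to0$.

There are finitely many sets $J$, and $\|D^n(-u_J)\|$ is nonincreasing in $n$. So there are $N$ and $q<1$ with $\|D^N(-u_{J(x)})\|<q$ for all $x\in B$. Let $m(x)=\min\{m\ge0:x\ge(1-m)u\}$. Since $x\ge u-m(x)u_{J(x)}$, we get $m(f^N(x))\le q\,m(x)$ for all $x\in B$ with $m(x)$ small enough. Along an orbit in $B$, the function $m$ is nonincreasing and tends to zero. The assertion follows with $c=q^{1/N}$.
\end{proof}

\subsection{Analyticity in place of positivity}\label{s.rigid}

Following Rockafellar \cite{faith}, we call a concave function on $\Ko$ \emph{faithful} if, whenever it is affine on a nondegenerate segment, it is affine on the whole intersection of $\Ko$ with the line through that segment. Real analytic concave functions and strictly concave functions are faithful.

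\begin{definition}\label{d.adm}
An NC mapping $f\colon\Ko\to\Lo$ is \emph{admissible} if, for each $\ell$ that spans an extreme ray of $L^*$, the function $\ell\circ f$ is bounded away from zero or faithful.
\end{definition}

For $L=\R^k_+$, it suffices that each coordinate of $f$ be positive at the origin or real analytic on $\Ko$. Every analytic NC mapping between any two cones is admissible.

\begin{definition}\label{d.comp}
A mapping is \emph{composite} if it is obtained by finitely many compositions and pairings $x\mapsto(f_1(x),f_2(x))$ from mappings of the following types:
\begin{itemize}
\item[(a)] admissible mappings;
\item[(b)] real analytic MS functions $\varphi\colon\operatorname{int}(\R^m_+)\to(0,\infty)$ such that $y\mapsto\ln\varphi(e^{y[1]},\dots,e^{y[m]})$ is convex or concave;
\item[(c)] the extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ of positive definite Hermitian matrices.
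\end{itemize}
\end{definition}

Composite mappings are MS, but they need not be concave. They are closed under sums and positive multiples, because linear NC mappings are admissible. Finite minima and maxima are obtained from (c) with diagonal matrices.

These mappings share a property that resembles the equality case of the Schwarz lemma: if \eqref{e.schwarz} is an equality to first order, then it is an equality on a segment whose length does not shrink under composition. Analytic continuation of extremal cases was used by Lins \cite[Sect.~5]{lins2} to study uniqueness of fixed points.

For $h,\tilde h\in[-z,z]$, write $h\preceq_z\tilde h$ if every $p\in K^*$ with $p(h)=p(z)$ also satisfies $p(\tilde h)=p(z)$.

\begin{definition}
Let $s\in(0,1)$. An MS mapping $f\colon\Ko\to\Lo$ is \emph{$s$-rigid} at $z$ if, for all $\varphi=\ell\circ f$ with $\ell\in L^*\setminus\{0\}$, all $\epsilon\in\{-1,1\}$, all $h\preceq_z\tilde h$, and all $t\in(0,s]$,
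\begin{equation}\label{e.rigid}
\varphi'(z;\epsilon h)=\epsilon\varphi(z)\ \Rightarrow\ \varphi(z+\epsilon t\tilde h)=(1+\epsilon t)\varphi(z).
\end{equation}
\end{definition}

\begin{lemma}\label{l.closure}
It suffices to verify \eqref{e.rigid} for $\ell$ on the extreme rays of $L^*$. The pairing of two mappings that are $s$-rigid at $z$ is $s$-rigid at $z$. If $g$ is $s$-rigid at $z$ and $f$ is $s$-rigid at $g(z)$, then $f\circ g$ is $s$-rigid at $z$.
\end{lemma}
\begin{proof}
Write $\ell$ as a sum of extreme functionals $\ell_i$, and put $\varphi_i=\ell_i\circ f$. By \eqref{e.schwarz}, $|\varphi_i'(z;\epsilon h)|\le\varphi_i(z)$. So the premise of \eqref{e.rigid} for $\ell$ implies the premise for each $\ell_i$, and the conclusions add up. This proves the first two assertions.

For the third, put $y=g(z)$ and $\varphi=\ell\circ f$, and suppose that $(\varphi\circ g)'(z;\epsilon h)=\epsilon\varphi(y)$. By \eqref{e.schwarz}, the vectors
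\[
v=\epsilon g'(z;\epsilon h),\qquad\tilde v=\epsilon\big(g(z+\epsilon t\tilde h)-y\big)/t
\]
lie in $[-y,y]$. Rigidity of $g$ says that $p(v)=p(y)$ implies $p(\tilde v)=p(y)$ for every $p$ in the dual cone. Thus $v\preceq_y\tilde v$. By the chain rule, $\varphi'(y;\epsilon v)=\epsilon\varphi(y)$. Rigidity of $f$ now gives
\[
\varphi(g(z+\epsilon t\tilde h))=\varphi(y+\epsilon t\tilde v)=(1+\epsilon t)\varphi(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{l.blocks}
Mappings of types (a) and (b) are $\frac12$-rigid at every point. Mappings of type (c) are $s$-rigid at every point, with $s$ depending on the point.
\end{lemma}
\begin{proof}
Assume the premise of \eqref{e.rigid}, with $\ell$ extreme.

\emph{Type (a)}: For either sign $\epsilon$, Fact~\ref{f.conc} gives a supergradient $p$ of $\varphi$ at $z$ with
\[
\varphi(z)=p(h)\le p(z)\le\varphi(z)-\inf\varphi .
\]
Hence $\inf\varphi=0$, so $\varphi$ is faithful. Also $p(h)=p(z)$, so $p(\tilde h)=p(z)=\varphi(z)$. The supergradient inequality gives $\varphi(z-t\tilde h)\le(1-t)\varphi(z)$ for $t\in[0,1)$, and equality holds by \eqref{e.schwarz}. Faithfulness extends the equality to $t\in(-1,1)$.

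\emph{Type (b)}: Let $\Phi(y)=\ln(\varphi(ze^y)/\varphi(z))$, with coordinatewise operations, and let $q=\nabla\Phi(0)$. By \eqref{e.ms}, $q\ge0$ and $\sum_iq[i]\le1$. The premise reads $\sum_iq[i]h[i]/z[i]=1$. So $\sum_iq[i]=1$, and $h[i]=\tilde h[i]=z[i]$ for $i$ in the support $T$ of $q$. Let $W$ be the subspace of vectors $y$ that take a common value $a(y)$ on $T$. If $\Phi$ is convex, consider the nonempty open subset of $W$ on which $a(y)$ is positive and exceeds all coordinates outside $T$. There, convexity and \eqref{e.ms} give
\[
a(y)=q^{\mathsf T}y\le\Phi(y)\le a(y).
\]
If $\Phi$ is concave, the reverse inequalities hold where $a(y)$ is negative and below all coordinates outside $T$. In both cases, $\Phi=a$ on all of $W$ by analyticity. Now take $y[i]=\ln(1+\epsilon t\tilde h[i]/z[i])$.

\emph{Type (c)}: Here $z$, $h$, and $\tilde h$ are matrices. Let $E$ be the eigenspace of $z$ for $\lambda=\lambda_{\min}(z)$. Then $\lambda_{\min}'(z;\epsilon h)$ is the minimum of $\epsilon v^*hv$ over unit vectors $v\in E$. If $\epsilon=-1$, some such $v$ has $v^*hv=v^*zv=\lambda$, so $v^*\tilde hv=\lambda$. Hence $\lambda_{\min}(z-t\tilde h)\le(1-t)\lambda$, with equality by \eqref{e.schwarz}. If $\epsilon=1$, every such $v$ has $v^*hv=v^*zv$, so the positive semidefinite matrix $z-\tilde h$ vanishes on $E$. Thus $z+t\tilde h$ acts on $E$ as multiplication by $(1+t)\lambda$. Its eigenvalues on $E^\perp$, if any, are at least $(1-t)\lambda_2$, where $\lambda_2>\lambda$ is the next eigenvalue of $z$. This proves \eqref{e.rigid} for $t\le(\lambda_2-\lambda)/(\lambda_2+\lambda)$. The proof for $\lambda_{\max}$ is the same, with the two signs exchanged and the inequalities reversed.
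\end{proof}

\begin{proposition}\label{p.comp}
Every fixed point of a composite mapping $f\colon\Ko\to\Ko$ is geometric. Moreover, if $f$ has a fixed point, then:
\begin{itemize}
\item[(i)] for $\alpha\in(0,1)$, every orbit of $(1-\alpha)\mathrm{id}+\alpha f$ converges geometrically to a fixed point of $f$;
\item[(ii)] if $K=\R^k_+$, every orbit of $f$ converges geometrically to a periodic orbit.
\end{itemize}
\end{proposition}
\begin{proof}
Let $f(u)=u$. By Lemmas~\ref{l.closure} and \ref{l.blocks}, $f$ is $s$-rigid at $u$ for some $s$, and every $f^n$ is then $s$-rigid at $u$ with the same $s$. Suppose that $h\in H$ is a recurrent point of $D$ with $\|h\|=1$. By Fact~\ref{f.rec}, $\|D^n(h)\|=1$ for all $n$. So for each $n$ there are $\ell\in K^*\setminus\{0\}$ and a sign $\epsilon$ with $\ell(D^n(h))=\epsilon\ell(u)$. Applying \eqref{e.rigid} to $f^n$, with $\epsilon h$ in place of both $h$ and $\tilde h$, we get $\ell(f^n(u+th))=(1+\epsilon t)\ell(u)$. Hence
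\[
\forall n\ \ \forall t\in(0,s]\quad\|f^n(u+th)-u\|\ge t,
\]
which contradicts \eqref{e.shadow}. By Lemma~\ref{l.tangent}, $u$ is geometric.

The mapping in (i) is composite, and its orbits converge by Fact~\ref{f.relax}. In (ii), Facts~\ref{f.rec} and \ref{f.per} show that, for some $m\ge1$, the sequence $(f^{mn}(x))_n$ converges to a fixed point of the composite mapping $f^m$. It does so geometrically, and nonexpansiveness extends the estimate to the intermediate iterates.
\end{proof}

\subsection{Uniform geometric convergence of all orbits}\label{s.global}

On a general cone an orbit need not approach a periodic orbit, as a rotation of a circular cone shows. By Fact~\ref{f.rec}, however, the orbit of $x$ always approaches the orbit of a recurrent point $r(x)$. If the orbit of $x$ converges, then $r(x)$ is its limit. The next proof rests on the observation that $r$ inherits concavity from $f$.

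\begin{proposition}\label{p.global}
Let $f\colon\Ko\to\Ko$ be admissible, or obtained from admissible mappings by compositions and pairings. If $f$ has a fixed point, then for every compact $U\subset\Ko$ there are $\gamma>0$ and $c<1$ such that
\[
\forall x\in U\ \ \forall n\quad\|f^n(x)-f^n(r(x))\|\le\gamma c^n\|x-r(x)\|.
\]
In particular, for $\alpha\in(0,1)$, the iterates of $(1-\alpha)\mathrm{id}+\alpha f$ converge geometrically, uniformly on compact sets, to a retraction onto the fixed point set of $f$.
\end{proposition}
\begin{proof}
Every $f^n$ is NC and, by Lemmas~\ref{l.closure} and \ref{l.blocks}, $\frac12$-rigid at every point. As a limit of iterates, $r$ is concave and nonexpansive. Let $X\supset U$ be a closed $d_T$-ball centered at a fixed point $u$. It is compact and invariant under $f$ and $r$. Put $\delta(x)=d_T(x,r(x))$. By Fact~\ref{f.rec},
\[
\delta(f^n(x))=d_T\big(f^n(x),f^n(r(x))\big)
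\]
decreases to zero uniformly on $X$. Since $d_T$ is Lipschitz equivalent to the norm on $X$, it suffices to find $N$ with $\delta\circ f^N\le\delta/2$ on $X$. Suppose that there is no such $N$.

\emph{1) Nearby points whose distance barely shrinks}: For each $j\ge1$, choose $w_j\in X$ with $\delta(f^{j^2+j}(w_j))>\delta(w_j)/2$. Put $\kappa_j=2^{-1/j}$. For some $i\in\{1,\dots,j\}$, the point $x_j=f^{ij}(w_j)$ satisfies
\[
\delta(f^j(x_j))\ge\kappa_jt_j,\qquad\text{where }t_j=\delta(x_j)>0 .
\]
We have $t_j\to0$ because $ij\ge j$. Label the points $x_j$ and $r(x_j)$ as $a_j$ and $b_j$ in such a way that $\ln M(f^j(a_j),f^j(b_j))=\delta(f^j(x_j))$. By \eqref{e.ms}, $\max\{1,M(f^n(a_j),f^n(b_j))\}$ is nonincreasing in $n$. Hence
\begin{equation}\label{e.funk}
M(f^n(a_j),f^n(b_j))\ge1+\kappa_jt_j,\qquad n\le j .
\end{equation}
Write $a_j=b_j+t_jh_j$. Since $e^{-t_j}b_j\le a_j\le e^{t_j}b_j$, we may pass to a subsequence along which $b_j\to z\in X$ and $h_j\to h\in[-z,z]$.

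\emph{2) The retraction does not increase along $h$}: We have $r(b_j+t_jh_j)=r(b_j)$. By concavity, $r(b_j+h_j/5)\le r(b_j)$ for large $j$. Therefore
\begin{equation}\label{e.down}
r(z+h/5)\le r(z).
\end{equation}

\emph{3) Every iterate increases along $h$ in some component}: Fix $n$. By \eqref{e.funk}, for $j\ge n$ there is $p_j\in K^*$ with $p_j(u)=1$ such that $\varphi_j=p_j\circ f^n$ satisfies
\[
\varphi_j(b_j+t_jh_j)\ge(1+\kappa_jt_j)\varphi_j(b_j).
\]
For $\tau\in(0,1)$ and large $j$, concavity then gives $\varphi_j(b_j-\tau h_j)\le(1-\kappa_j\tau)\varphi_j(b_j)$. Let $\ell_n$ be a cluster point of $(p_j)$, and put $\varphi=\ell_n\circ f^n$. Passing to the limit, and using \eqref{e.schwarz} for the reverse inequality, we find
\[
\varphi(z-\tau h)=(1-\tau)\varphi(z),\qquad0\le\tau<1 .
\]
Let $z'=z-h/5$ and $h'=4h/5$. Then $z'-h'=z-h$ and $z'+h'=z+3h/5$ lie in $K$, so $h'\in[-z',z']$. Also $\varphi'(z';h')=\frac45\varphi(z)=\varphi(z')$. Rigidity of $f^n$ at $z'$ gives $\varphi(z'+h'/2)=\frac32\varphi(z')$, that is,
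\begin{equation}\label{e.up}
\ell_n(f^n(z+h/5))=\tfrac65\,\ell_n(f^n(z)).
\end{equation}

\emph{4) Conclusion}: Let $n\to\infty$ along a sequence for which $f^n\to r$ and $\ell_n\to\ell$. Then $\ell\in K^*$ and $\ell(u)=1$, and \eqref{e.up} gives $\ell(r(z+h/5))=\frac65\ell(r(z))>\ell(r(z))$. This contradicts \eqref{e.down}, which proves the estimate. The last assertion follows by applying the estimate to $(1-\alpha)\mathrm{id}+\alpha f$ and using Fact~\ref{f.relax}.
\end{proof}

\begin{remark}
For a positive concave mapping with fixed point $u$, every orbit enters $\Ko$ after one step, and $r\equiv u$ by Remark~\ref{r.pc} and Corollary~\ref{c.isolated}. Thus Proposition~\ref{p.global} contains \cite[Proposition~3]{PC}. Analyticity cannot be weakened to $C^\infty$ smoothness (Example~\ref{x.smooth}), and concavity cannot be weakened to the MS property \cite[Example~4.10]{lins}. The fixed point must be interior, since the orbits of the analytic concave function $x/(1+x)$ tend to $0$ like $1/n$.
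\end{remark}

\section{Applications}\label{s.app}

\subsection{Power control in interference-limited networks}

Take the uplink model of \cite[Sect.~IV-A]{PC} with fully digital beamformers and $k\ge2$ users. User $i$ has a target signal-to-interference-noise ratio $\gamma_i>0$, a finite set $\mathcal B_i$ of candidate base stations, and a positive definite channel covariance matrix $R_{i,b}$ at each base station $b$. We allow any positive semidefinite noise covariance matrix $N_b$, including $N_b=0$. The power required by user $i$ is
\[
f_i(x)=\gamma_i\min_{b\in\mathcal B_i}\lambda_{\min}\big(R_{i,b}^{-1/2}\,Q_{i,b}(x)\,R_{i,b}^{-1/2}\big),
\]
where $Q_{i,b}(x)=N_b+\sum_{j\ne i}x[j]R_{j,b}$.

If some $N_b$ with $b\in\mathcal B_i$ is singular, then $f_i(0)=0$, and the result of \cite{PC} does not apply. In general $f$ is neither piecewise affine nor analytic, so the theorems of \cite{lins} do not apply either. However, $f$ is composite. By Proposition~\ref{p.comp}, if a positive fixed point exists, then from any positive power vector the iteration converges geometrically to a periodic orbit, and the relaxed iteration converges geometrically to a fixed point. The same holds for $\max\{\underline p,\min\{f_i(x),\overline p\}\}$ with power limits $0<\underline p\le\overline p$, although a lower limit generally destroys concavity.

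\subsection{Iterations on positive definite matrices}

Let $Q_1,\dots,Q_m$ be affine mappings that send positive definite matrices to positive definite matrices, and let the block matrix $[C_1\ \cdots\ C_m]$ have full row rank. Consider
\[
f(X)=\Big(\sum_{j=1}^mC_j\,Q_j(X)^{-1}C_j^{\mathsf T}\Big)^{-1}.
\]
The operator Sinkhorn iteration \cite{SU} and the fixed point iteration for Brascamp--Lieb constants \cite{WS} have this form. The mapping $f$ is rational, hence analytic. It is concave because
\[
v^{\mathsf T}f(X)v=\min\Big\{\sum_jy_j^{\mathsf T}Q_j(X)y_j:\sum_jC_jy_j=v\Big\}
\]
is a minimum of affine functions of $X$. Proposition~\ref{p.global} therefore applies as soon as one positive definite fixed point exists, with no assumption of irreducibility or uniqueness. By Proposition~\ref{p.comp}, an orbit with limit $X^\star$ converges with every factor $c\in(0,1)$ that exceeds the moduli of the eigenvalues of $f'(X^\star)$ in the open unit disc.

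\section{Summary and final remarks}

An orbit of a concave mapping can converge subgeometrically to an interior fixed point $u$ for only one reason: the linearization has a nonzero recurrent direction $h$ in the cone, while $u$ is the only recurrent point of the mapping in $[u,u+h]$. Positivity rules this out by removing all nonzero recurrent directions. Analyticity allows such directions but forces the matching recurrent points to exist, and the two hypotheses can be mixed coordinate by coordinate on any proper cone. The factor $\sigma$ at a given fixed point is determined by the directional derivative. The uniform constants in Proposition~\ref{p.global} come from a compactness argument, and we do not provide explicit bounds for them.

\appendices
\section{Known Results}\label{s.known}

The first fact is classical; see \cite[Ch.~3]{LN}. We use it for $f$ on $(\Ko,d_T)$ and for $D$ on $(\R^k,\|\cdot\|_u)$, and we include a proof of the version needed here.

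\begin{fact}\label{f.rec}
Let $F$ be a nonexpansive self-mapping of a metric space whose closed balls are compact, and let $F$ have a fixed point.
\begin{itemize}
\item[(i)] Some sequence $F^{n_j}$ with $n_j\to\infty$ converges uniformly on compact sets to a retraction $r$ onto the set of recurrent points. The mapping $r$ commutes with $F$, and $d(F^n(x),F^n(r(x)))\to0$ uniformly on compact sets.
\item[(ii)] Cluster points of orbits are recurrent, and $F$ preserves distances between recurrent points.
\item[(iii)] The closure $\Omega$ of the orbit of a recurrent point $x$ is a compact set of recurrent points. The mapping $F$ is an isometry of $\Omega$ onto itself, and every orbit in $\Omega$ is dense in $\Omega$.
\end{itemize}
\end{fact}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $F^{m_j}\to G$ for some increasing sequence $m_j$, which we thin out so that $n_j=m_{j+1}-m_j$ satisfies $n_j-m_j\to\infty$. Along a subsequence of indices $j$, we have $F^{n_j}\to r$ and $F^{n_j-m_j}\to Q$. Then $r\circ G=G$ and $r=G\circ Q$, so $r\circ r=r$. Clearly $r$ commutes with $F$. The distance $d(F^n(x),F^n(r(x)))$ is nonincreasing in $n$, and it tends to zero along $n_j$, uniformly on compact sets. Hence every cluster point $y$ of an orbit satisfies $r(y)=y$. Conversely, $r(y)=y$ implies $F^{n_j}(y)\to y$. For recurrent $x$ and $y$,
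\[
d(x,y)=\lim_jd(F^{n_j}(x),F^{n_j}(y))\le d(F(x),F(y)).
\]
This proves (i) and (ii). The range of $r$ is closed and invariant, and an isometry of a compact space into itself is onto. Finally, if $w\in\Omega$ and $d(F^i(x),w)<\eta$, then $d(F^{n_j-i}(w),x)<2\eta$ for large $j$. So the orbit closure of $w$ contains $x$, and hence all of $\Omega$.
\end{proof}

\begin{fact}[{\cite[Ch.~4]{LN}}]\label{f.per}
Every bounded orbit of a self-mapping of $\R^k$ that is nonexpansive for the sup norm converges to a periodic orbit. For $K=\R^k_+$, both $(\Ko,d_T)$ and $(\R^k,\|\cdot\|_u)$ are isometric to $(\R^k,\|\cdot\|_\infty)$. Hence, if an MS mapping $f$ of this cone has a fixed point $u$, all recurrent points of $f$ and of $D$ are periodic.
\end{fact}

\begin{fact}[{\cite[Theorem~3.2 and Corollary~3.6]{lins}}]\label{f.relax}
If an MS mapping $f\colon\Ko\to\Ko$ has a fixed point and $\alpha\in(0,1)$, then every orbit of $(1-\alpha)\mathrm{id}+\alpha f$ converges to a fixed point of $f$.
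\end{fact}

\end{document}
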